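# A Short Proof of the Ratio Confidence Bound Theorem for Best Action Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xia, Qin, Yu and Liu (AAMAS 2016) studied how to identify, in $n$ rounds, the action with the largest ratio of expected reward to expected cost. They showed that three mechanisms have exponentially small error probability. Their hardest result concerns the ratio confidence bound mechanism $\mathcal M_{\rm RCB}$, and its proof rests on two inductive lemmas about selection counts. We prove this result by examining a single round. A linear form turns the ratio index into a sample mean plus a bonus, and one application of the pigeonhole principle shows that every action has been sampled enough. The only external tool is Hoeffding's inequality. The argument allows a wider range of the exploration parameter $\alpha$ and improves the exponent from $\alpha(\lambda_1+\mu_1)^2/50$ to $\alpha/8$, where $\lambda_1,\mu_1<1$ are the mean reward and cost of the best action. We also give short proofs of their other two upper bounds and of their lower bound.

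**Keywords:** Bandit Algorithm, Best Arm Identification, Fixed Budget, Random Costs

## 1. INTRODUCTION

An advertiser comparing keywords cares about clicks per unit of payment. A firm comparing cloud machines cares about work done per unit of price. In both cases a trial gives only a noisy reading of the benefit and of the expense, and the number of trials is limited. These applications led Xia, Qin, Yu and Liu [11] to the following problem.

**Model Setup** There are $K\ge2$ actions, indexed by $[K]=\{1,\dots,K\}$. Each selection of action $i$ yields a fresh reward and cost in $[0,1]$, with unknown means $\lambda_i,\mu_i\in(0,1)$. In [11] the reward is independent of the cost, which we use only in Section 5. For the analysis, label the actions so that
$$\frac{\lambda_1}{\mu_1}>\frac{\lambda_2}{\mu_2}\ge\dots\ge\frac{\lambda_K}{\mu_K}.$$
A mechanism $\mathcal M$ has a budget of $n>K$ selections and then recommends an action $J_n$. Its error probability is $\mathscr E_n(\mathcal M)=\mathbb P\{J_n\ne1\}$.

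**Mechanisms** We analyze the three mechanisms of [11] without modification: uniform exploration $\mathcal M_{\rm U}$, successive elimination $\mathcal M_{\rm SE}$, and ratio confidence bound exploration $\mathcal M_{\rm RCB}$. The first two compare actions at sample sizes fixed in advance. The third chooses its sample sizes adaptively, which makes it the difficult case.

**Theoretical Results** Our main contribution is the proof of Theorem 3, on $\mathcal M_{\rm RCB}$. It gives Theorem 3 of [11] at full strength and with better constants. It uses no induction and no lemma from [11]. Theorems 1 and 2 recover the corresponding results of [11] with slightly smaller prefactors. For completeness, Theorem 4 recovers their lower bound by a standard argument.

## 2. RELATED WORK

Two lines of work on pure exploration are closest to this paper.

*Inductive analyses:* Audibert, Bubeck and Munos [1] introduced UCB-E and Successive Rejects, on which $\mathcal M_{\rm RCB}$ and $\mathcal M_{\rm SE}$ are modeled. They analyze UCB-E by bounding the counts of suboptimal arms from above and below, by induction on time. The only earlier proof for $\mathcal M_{\rm RCB}$ that we know is the one in [11], which follows this plan. Its Lemma 4 gives the upper bound. Its Lemma 5, whose proof is omitted there, gives a two-case lower bound involving the count of the best action. Its Proposition 6 combines them. We need none of these statements. For $\mathcal M_{\rm SE}$ we keep the counting argument of [1, 11].

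*Last-selection and boundary arguments:* Choosing an over-sampled arm and inspecting its last pull is a known device. It is used by Carpentier et al. [2] for active learning and by Locatelli, Gutzeit and Carpentier [10] for thresholding bandits, and we borrow it from them. Li, Fan and Hong [9] analyze additive UCB indices through the times at which they fall below a boundary set by the best arm. They recommend the most sampled arm. Since $\mathcal M_{\rm RCB}$ recommends the best empirical ratio, we must also control the final estimates of the suboptimal actions. We do so with one fixed level lying *above* the best action, which treats all $K$ actions alike.

Another related line concerns ratios of means. Testing $a/b<r$ through the sign of $a-rb$ is classical; see Fieller [5] and Dinkelbach [4]. The bandit analyses in [3, 11] instead bound the numerator and denominator separately and then divide. We normalize the linear test so that it preserves both the exploration bonus and the concentration radius. The same test then also detects the rule that $\mathcal M_{\rm RCB}$ applies to nonpositive denominators.

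## 3. MECHANISMS

As usual, we may draw $n$ independent reward–cost pairs for each action in advance and reveal the $m$-th pair at the $m$-th selection of that action. Let $\bar X_{i,m}=(\bar X^\lambda_{i,m},\bar X^\mu_{i,m})$ be the average of the first $m$ pairs of action $i$. Its empirical ratio is $R_{i,m}=\bar X^\lambda_{i,m}/\bar X^\mu_{i,m}$, where, as in [11], $0/0=0$ and $a/0=\infty$ for $a>0$. Let $T_i(t)$ be the number of selections of $i$ in the first $t$ rounds. Ties may be broken arbitrarily.

**Algorithm 1 ($\mathcal M_{\rm U}$).** Select the actions cyclically for $n$ rounds. Return $J_n\in\arg\max_iR_{i,T_i(n)}$.

**Algorithm 2 ($\mathcal M_{\rm SE}$).** Put
$$H(K)=\frac12+\sum_{i=2}^K\frac1i,\qquad n_k=\left\lceil\frac{n-K}{H(K)(K+1-k)}\right\rceil .$$
In phase $k=1,\dots,K-1$, bring each surviving action up to $n_k$ samples and remove one with the smallest $R_{i,n_k}$. Return the last survivor. The number of rounds used is $\sum_{k=1}^{K-1}n_k+n_{K-1}\le K+(n-K)=n$.

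**Algorithm 3 ($\mathcal M_{\rm RCB}$).** Given $\alpha>0$, put $w_m=\sqrt{\alpha/m}$. Select each action once. In each round $t=K+1,\dots,n$, compute
$$\hat\lambda_i(t)=\bar X^\lambda_{i,T_i(t-1)}+w_{T_i(t-1)},\qquad \hat\mu_i(t)=\bar X^\mu_{i,T_i(t-1)}-w_{T_i(t-1)},$$
and proceed as follows.

- (a) If some action has $\hat\mu_i(t)\le0$, select a least sampled action among those with this property.
- (b) Otherwise, select an action maximizing $\hat\lambda_i(t)/\hat\mu_i(t)$.

Return $J_n\in\arg\max_iR_{i,T_i(n)}$.

## 4. MECHANISM ANALYSIS

We first fix notation. Put
$$s_i=\lambda_i+\mu_i,\qquad p_i=\lambda_i/s_i .$$
Since $p_i$ is an increasing function of $\lambda_i/\mu_i$, we have $1>p_1>p_2\ge\dots\ge p_K>0$. For $i\ge2$, the gaps of [11] are $\Delta_i=\lambda_1/\mu_1-\lambda_i/\mu_i$ and
$$\varrho_i=\frac{\mu_1\mu_i\Delta_i}{s_1+s_i}=\frac{s_1s_i}{s_1+s_i}(p_1-p_i).\tag{1}$$
As there, let
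$$\varrho_1=\min_{i\ge2}\varrho_i,\qquad H_1=\max\{\mu_1^{-2},\varrho_1^{-2}\}+\sum_{i=2}^K\varrho_i^{-2},\qquad H_2=\max_{i\ge2}i\varrho_i^{-2}.$$

For $\theta\in(0,1]$, define the linear form
$$L_\theta(a,b)=(1-\theta)a-\theta b .$$
It satisfies
$$L_\theta(\lambda_i,\mu_i)=s_i(p_i-\theta),\qquad L_\theta(a+w,b-w)=L_\theta(a,b)+w.\tag{2}$$
Its sign compares a ratio with $\theta/(1-\theta)$, read as $\infty$ when $\theta=1$. For $a\ge0$ and any real $b$,
$$L_\theta(a,b)<0\iff b>0\ \text{ and }\ \frac ab<\frac\theta{1-\theta}.\tag{3}$$
If $a,b\ge0$ and $\theta<1$, then $L_\theta(a,b)>0$ implies $a/b>\theta/(1-\theta)$, also when $b=0$. Hence, for $\theta\in(0,1)$,
$$L_\theta(\bar X_{1,m})>0>L_\theta(\bar X_{i,m'})\ \Longrightarrow\ R_{1,m}>R_{i,m'}.\tag{4}$$

We use Hoeffding's inequality [6] in the following form. Let $\bar Y$ be the average of $m$ i.i.d. variables taking values in an interval of length one, and let $x>0$. Then each of the events $\bar Y-\mathbb E\bar Y\ge x$ and $\bar Y-\mathbb E\bar Y\le-x$ has probability at most $e^{-2mx^2}$.

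We begin with the two easier mechanisms. The proof of Theorem 3 does not depend on them.

**THEOREM 1.** *Uniform exploration satisfies*
$$\mathscr E_n(\mathcal M_{\rm U})\le2\sum_{i=2}^Ke^{2\varrho_i^2}\exp\{-2\varrho_i^2n/K\}.$$

PROOF. Fix $i\ge2$ and take $\theta=(s_1p_1+s_ip_i)/(s_1+s_i)$. The form $L_\theta$ maps $[0,1]^2$ into $[-\theta,1-\theta]$. By (1) and (2), its mean is $\varrho_i$ on a sample of action 1 and $-\varrho_i$ on a sample of action $i$. So (4) and Hoeffding's inequality give, for fixed $m,m'\in[n]$,
$$\mathbb P\{R_{1,m}\le R_{i,m'}\}\le2\exp\{-2\min(m,m')\varrho_i^2\}.\tag{5}$$
Under $\mathcal M_{\rm U}$ the final counts are deterministic and at least $n/K-1$. Summing (5) over $i\ge2$ proves the claim. □

**THEOREM 2.** *Successive elimination satisfies*
$$\mathscr E_n(\mathcal M_{\rm SE})\le K(K-1)\exp\Big\{-\frac{2(n-K)}{H_2\ln2K}\Big\}.$$

PROOF. Phase $k$ has $K+1-k$ actions, so one of them has a label $i\ge K+1-k\ge2$. If action 1 is removed in this phase, then $R_{1,n_k}\le R_{i,n_k}$. There are $K(K-1)/2$ such pairs $(k,i)$. Since $H(K)\le\frac12+\ln K\le\ln2K$, each pair satisfies
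$$n_k\varrho_i^2\ge\frac{n-K}{H(K)\,i\varrho_i^{-2}}\ge\frac{n-K}{H_2\ln2K}.$$
Summing (5) over these pairs proves the claim. □

We now turn to $\mathcal M_{\rm RCB}$. Reflect $p_2$ about $p_1$, cap the result at 1, and measure every action from that level:
$$\tau=\min\{1,\,2p_1-p_2\},\qquad h_i=s_i(\tau-p_i)>0,\qquad H_0=\sum_{i=1}^Kh_i^{-2}.$$

**THEOREM 3.** *If $0<\alpha\le\frac{16}{25}\frac{n-K}{H_0}$, then*
$$\mathscr E_n(\mathcal M_{\rm RCB})\le4nKe^{-\alpha/8}.\tag{6}$$
*In particular, as stated in [11, Theorem 3], every $0<\alpha\le\frac9{16}\frac{n-K}{H_1}$ gives*
$$\mathscr E_n(\mathcal M_{\rm RCB})\le4nK\exp\Big\{-\frac\alpha{50}(\lambda_1+\mu_1)^2\Big\},\tag{7}$$
*which equals $4nK\exp\{-9(\lambda_1+\mu_1)^2(n-K)/(800H_1)\}$ at the largest such $\alpha$.*

PROOF. Steps $(\mathcal S1)$ to $(\mathcal S3)$ prove (6), and $(\mathcal S4)$ deduces (7).

$(\mathcal S1)$ *Concentration.* Let $\xi$ be the event that, for all $i\in[K]$ and $m\in[n]$, both coordinates of $\bar X_{i,m}$ differ from their means by less than $w_m/4$. By Hoeffding's inequality and a union bound, $\xi$ fails with probability at most $4nKe^{-\alpha/8}$. We assume $\xi$ and show that $J_n=1$.

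The absolute values of the coefficients of $L_\theta$ sum to one. Therefore, for all $i$, $m$ and $\theta\in(0,1]$,
$$\big|L_\theta(\bar X_{i,m})-s_i(p_i-\theta)\big|<\tfrac14w_m.\tag{8}$$
Take $\theta=\tau$ and add the bonus using (2). For all $i$ and $K<t\le n$, this gives
$$\tfrac34w_{T_i(t-1)}-h_i\;<\;L_\tau\big(\hat\lambda_i(t),\hat\mu_i(t)\big)\;<\;\tfrac54w_{T_i(t-1)}-h_i.\tag{9}$$

$(\mathcal S2)$ *One round.* Since
$$\sum_{i=1}^K\big(T_i(n)-1\big)=n-K\ge\sum_{i=1}^K\frac{25\alpha}{16h_i^2},$$
some action $j$ has $T_j(n)-1\ge25\alpha/(16h_j^2)>0$. Let $t$ be the last round in which $j$ is selected. Then $t>K$ and $T_j(t-1)=T_j(n)-1$, so $\frac54w_{T_j(t-1)}\le h_j$. The upper bound in (9), together with (3), gives
$$\hat\mu_j(t)>0,\qquad\frac{\hat\lambda_j(t)}{\hat\mu_j(t)}<\frac\tau{1-\tau}.$$
Rule (a) never selects an action with positive $\hat\mu$, so round $t$ used rule (b). Thus all $\hat\mu_i(t)$ are positive and $j$ has the largest index, so both inequalities hold with any $i$ in place of $j$. By (3) and the lower bound in (9), $\frac34w_{T_i(t-1)}<h_i$. As $w_m$ decreases in $m$,
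$$\tfrac14w_{T_i(n)}<\tfrac13h_i\qquad\text{for every }i\in[K].\tag{10}$$

$(\mathcal S3)$ *Recommendation.* Put $\sigma=(2p_1+p_2)/3\in(0,1)$. From (8), (10) and $\tau\le2p_1-p_2$, we get
$$L_\sigma(\bar X_{1,T_1(n)})>s_1(p_1-\sigma)-\frac{h_1}3=\frac{s_1}3(2p_1-p_2-\tau)\ge0,$$
and, for $i\ge2$,
$$L_\sigma(\bar X_{i,T_i(n)})<s_i(p_i-\sigma)+\frac{h_i}3\le\frac{2s_i}3(p_i-p_2)\le0.$$
By (4), action 1 has the strictly largest empirical ratio. Hence $J_n=1$, which proves (6).

$(\mathcal S4)$ *Comparison of constants.* By (1),
$$h_i\ge s_i(p_1-p_i)\ge\varrho_i\quad(i\ge2),\qquad h_1=\min\{\mu_1,\,s_1(p_1-p_2)\}\ge\min\{\mu_1,\varrho_1\}.$$
So $H_0\le H_1$. Since $\frac9{16}<\frac{16}{25}$, every $\alpha$ allowed in (7) is allowed in (6). Finally, $(\lambda_1+\mu_1)^2/50<4/50<1/8$, so (6) implies (7). □

The proof never needs to know whether $j$ is the best action, and it never bounds a selection count from above. It also explains the term $\mu_1^{-2}$ in $H_1$: this is the value of $h_1^{-2}$ when $\tau$ is capped at 1.

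## 5. LOWER BOUND FOR THE BERNOULLI SETTING

Suppose now that all rewards and costs are independent Bernoulli variables. A mechanism is *consistent* if its error probability tends to zero on every instance with a unique best action. Write $D(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. Following [11], put
$$\delta_j(\gamma)=\frac{\mu_1\mu_j\Delta_j}{\gamma\lambda_1+\mu_1},\qquad\Gamma=\{(j,\gamma):2\le j\le K,\ \gamma\ge0,\ \lambda_j+\delta_j(\gamma)<1\},$$
$$\mathcal D_*=\inf_{(j,\gamma)\in\Gamma}\big\{D(\lambda_j+\delta_j(\gamma)\|\lambda_j)+D(\mu_j-\gamma\delta_j(\gamma)\|\mu_j)\big\}.$$
The next result is Theorem 8 of [11]. Its proof is the classical change of measure (see [7, 8]), for which we claim no novelty.

**THEOREM 4.** *We have $0<\mathcal D_*<\infty$, and every consistent mechanism satisfies*
$$\limsup_{n\to\infty}-\frac1n\ln\mathscr E_n(\mathcal M)\le\mathcal D_*.$$

PROOF. Fix $j\ge2$ and $a,b\in(0,1)$ with $a/b>\lambda_1/\mu_1$. Let $\mathbb Q$ be the law obtained by changing the means of action $j$ to $(a,b)$, which makes $j$ the unique best action. On the samples drawn in advance and the mechanism's random seed, $Z_n=\ln(d\mathbb Q/d\mathbb P)$ is a sum of $n$ i.i.d. terms with $\mathbb Q$-mean $d=D(a\|\lambda_j)+D(b\|\mu_j)$.

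For $\varepsilon>0$, let $B_n=\{J_n=j,\ Z_n\le n(d+\varepsilon)\}$. Consistency and the law of large numbers give $\mathbb Q(B_n)\to1$, while
$$\mathscr E_n(\mathcal M)\ge\mathbb P(B_n)\ge e^{-n(d+\varepsilon)}\mathbb Q(B_n).$$
So the upper limit in the theorem is at most $d$.

For $(j,\gamma)\in\Gamma$, put $a_0=\lambda_j+\delta_j(\gamma)\in(0,1)$ and $b=\mu_j-\gamma\delta_j(\gamma)<1$. Then $\mu_1a_0=\lambda_1b$, so $b>0$. Letting $a\downarrow a_0$ and taking the infimum over $\Gamma$ proves the bound.

The set $\Gamma$ is nonempty because $\delta_j(\gamma)\to0$ as $\gamma\to\infty$, so $\mathcal D_*<\infty$. By Pinsker's inequality $D(x\|y)\ge2(x-y)^2$ and Cauchy–Schwarz, each term of the infimum is at least
$$2(1+\gamma^2)\delta_j(\gamma)^2\ge\frac{2(\mu_1\mu_j\Delta_j)^2}{\lambda_1^2+\mu_1^2}.$$
Hence $\mathcal D_*>0$. □

## 6. CONCLUSION AND FUTURE WORK

The guarantee for $\mathcal M_{\rm RCB}$ follows from one observation: when the selected action has its index below a fixed level, so does every action. The budget forces such a round to occur, and by that round every estimate is accurate enough for the final comparison. With $\alpha=\frac{16}{25}\frac{n-K}{H_0}$, the resulting error bound is $4nK\exp\{-2(n-K)/(25H_0)\}$.

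Two questions are not addressed here. First, this choice of $\alpha$ depends on the unknown instance, as it does in [1, 11], and it would be useful to analyze a data-driven choice. Second, a variance-sensitive bonus might improve the dependence on $s_i$ when rewards and costs are both small.
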